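# Short Proofs for a Mechanism that Elicits Probabilistic Estimates from Suppliers with Unknown Costs and Limited Precision

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives short, self-contained proofs of the results of Papakonstantinou, Rogers, Gerding and Jennings on their two-stage mechanism for buying Gaussian estimates from several suppliers. We keep their assumptions: the costs are convex, the marginal costs do not cross, and the scoring rule is strictly proper with an expected score that is increasing and strictly concave in the precision. Incentive compatibility in costs, maximum precisions and estimates, together with individual rationality, then follows from a single bound on the expected payment. For linear costs with independent, identically distributed uniform slopes, and maximum precisions drawn independently from a common distribution, we also prove that pre-selecting the suppliers from one group minimises the expected payment. This proof reduces the claim to the fact that the M cheapest suppliers have the smallest total cost.

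## 1 INTRODUCTION

A buyer of forecasts can rarely see how they were made. A supplier may overstate its costs, promise more precision than it can deliver, save effort, or report something other than what it found. It may also do several of these things at once. A proof that a procurement mechanism is truthful must therefore exclude every combination of them.

Strictly proper scoring rules deal with the final report [1, 2], and Miller et al. showed how scaling such a rule induces effort when costs are known [3]. Papakonstantinou et al. handled unknown costs by first running a second price auction [4]. They then treated the case in which precision is limited, so that several estimates must be fused [5] (see also [6]). Related mechanisms that hire a single supplier are given by Braverman and Oshri [7] and by Hu et al. [8].

The main result of [5] is that its mechanism is incentive compatible and individually rational. The proof differentiates the agent's utility twice with respect to the declared precision and checks the conditions for a local maximum. Cost reports and participation are then treated separately. The paper's other principal result is that, for uniformly distributed linear costs, a single group is the best way to pre-select agents. That proof evaluates means of order statistics, reduces to two groups, and splits a polynomial in four variables into three parts of known sign.

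We replace these calculations as follows:

- We derive Theorems 1–3 of [5], under that paper's assumptions, from one fact: an agent that produces precision θ cannot expect to be paid more than the auction price of θ. The bound is global and does not depend on what the agent declares, so it covers all joint deviations at once.
- We derive Theorem 5 of [5] from the fact that, with uniform costs, a winner's cost lies on average halfway between the lowest possible cost and the price. The argument treats any number of groups directly, and needs neither formulae for order statistics nor an algebraic inequality.

The ingredients have precedents. As we recall it, the tangent inequality in our Lemma 1 already appears in [4], for a fixed target precision, where it shows that an agent that wins by underbidding makes a loss. Menus of contracts tangent to a convex schedule are familiar from Savage [1] and from Laffont and Tirole [9], and they are combined with an auction in [7]. The threshold argument for cost reports is Vickrey's [10]. The halfway identity is the uniform case of Myerson's virtual cost formula [11], and its use to compare auctions follows Bulow and Klemperer [12]. Schwartz and Ungo showed, in a selling model, that merging two auctions raises expected revenue [13]. Our contribution is to show that these simple ideas suffice for every theorem of [5]. We prove each of them where it is needed. Our comparisons are with the proofs printed in [5], since we know of no shorter ones, though we have not re-examined those in [6].

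Sections 2 to 4 describe the setting, the scoring rules and the mechanism, all taken from [5]. Section 5 proves the main theorem, section 6 compares the pre-selection methods, and section 7 concludes.

## 2 ELICITING INFORMATION FROM SEVERAL SUPPLIERS

A centre wants an estimate of an unknown quantity $x_0$ with precision at least $\theta_0>0$. The value of $x_0$ is observed later. There are $N\ge2$ risk neutral agents, and agent $i$ privately knows its cost function $c_i$ and its maximum precision $\theta_i^c>0$. By spending $c_i(\theta)$, where $\theta\le\theta_i^c$, it privately obtains an estimate $x_i\sim\mathcal N(x_0,1/\theta)$. Its belief about $x_0$ is then $\mathcal N(x_i,1/\theta)$. Estimates are conditionally independent, so their precisions add when they are fused. An agent's utility is its payment minus its cost.

Cost functions, whether true or reported, are differentiable, convex and strictly increasing, with $c(0)=0$. They come from an ordered class: any two distinct members satisfy $c'<\tilde c'$ throughout $(0,\infty)$, or the reverse. In the former case we write $c<\tilde c$. In particular,

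$$\text{the difference of two cost functions is monotone and vanishes at }0. \tag{1}$$

## 3 STRICTLY PROPER SCORING RULES

A scoring rule assigns a score $S(x_0;\hat x,\hat\theta)$ to the reported distribution $\mathcal N(\hat x,1/\hat\theta)$. It is *strictly proper* if an agent's true belief is the only report that maximises its expected score. We assume that $S$ is strictly proper and that this maximum, $\overline S(\theta)$, depends only on the precision $\theta$ of the belief. We also assume that $\overline S$ is differentiable and strictly concave on $(0,\infty)$, with $\overline S'>0$.

The three classical strictly proper rules [2] used in [5] all qualify. With $r$ denoting the reported density, they are:

1. Quadratic: $S=2r(x_0)-\int r^2$, with $\overline S(\theta)=\frac12\sqrt{\theta/\pi}$.
2. Spherical: $S=r(x_0)/(\int r^2)^{1/2}$, with $\overline S(\theta)=(\theta/4\pi)^{1/4}$.
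3. Logarithmic: $S=\log r(x_0)$, with $\overline S(\theta)=\frac12\log(\theta/2\pi)-\frac12$.

## 4 THE MECHANISM

We allow the groups to have arbitrary sizes, which includes every grouping considered in [5].

**First Stage**

1. Independently of the agents' types and reports, the centre forms one or more disjoint groups, possibly leaving some agents out. A group of size $n$ is given a quota $m$, with $1\le m<n$. The quotas sum to $M$.
2. Each member of a group submits a sealed report of its cost function.
3. In each group, the $m$ agents with the lowest reports are pre-selected, with ties broken by a fixed priority. Their *price* $c_s$ is the $(m+1)$th lowest report in that group. All other agents leave unpaid.

**Second Stage**

1. The centre draws an independent, uniformly random ordering of the agents, and approaches the pre-selected ones in that order. Each declares a maximum precision $q$. The centre stops when the declarations total at least $\theta_0$, or when no pre-selected agent remains.
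2. For an approached agent with price $c_s$ and declaration $q$, the centre chooses $\alpha$ and $\beta$ so that

$$\alpha\overline S'(q)=c_s'(q)\qquad\text{and}\qquad\alpha\overline S(q)+\beta=c_s(q). \tag{2}$$

3. Each approached agent produces an estimate of any feasible precision $\theta$ and submits any report $(\hat x,\hat\theta)$. It is paid $\alpha S(x_0;\hat x,\hat\theta)+\beta$, whether or not the centre has reached $\theta_0$.

Note that $\alpha>0$, since convexity gives $c_s'(q)\ge c_s(q)/q>0$.

## 5 PROOF OF THE MECHANISM'S PROPERTIES

Consider an agent with true cost function $c_t$ and maximum precision $\theta^c$. Its *truthful strategy* is to report $c_t$ and, if approached, to declare $\theta^c$, produce an estimate of that precision, and report its resulting belief. We first bound its payment.

**Lemma 1** *An approached agent with price $c_s$ that declares $q>0$ and produces precision $\theta>0$ has expected payment at most $c_s(\theta)$. Equality holds if and only if $q=\theta$ and it reports its belief truthfully.*

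*Proof.* By strict properness, the expected payment is at most $\alpha\overline S(\theta)+\beta$, with equality exactly for the truthful report. The function $g=\alpha\overline S+\beta-c_s$ is strictly concave, and equation 2 says that $g(q)=g'(q)=0$. Hence $g(\theta)\le0$, with equality exactly when $\theta=q$. □

The bound also holds at the endpoints. Declaring $q=0$ means declining the task without payment. A guess made with no information is evaluated as the limit $\theta\downarrow0$, so its expected payment is at most $c_s(0)=0$.

**Theorem 1** (Theorems 1–3 of [5]) *Under the assumptions of sections 2 and 3, and whatever the other agents do:*

1. *The truthful strategy maximises the agent's expected utility. Thus the mechanism is incentive compatible in costs, maximum precisions and estimates jointly.*
2. *This expected utility is non-negative. Thus the mechanism is interim individually rational.*
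3. *For an approached agent with $c_t<c_s$, truthful behaviour is the unique optimum in the second stage.*

*Proof.* Fix the other agents' strategies and the centre's random choices. An agent in no group has nothing to decide and receives zero. Otherwise, let $c_s$ be the $m$th lowest report among the *other* members of its group. Every report that gets the agent pre-selected gives it the price $c_s$, and leads to the same pre-selected agents with the same prices. Hence either none of these reports leads to its being approached, in which case its utility is always zero, or all of them do. Assume the latter.

Let $D=c_s-c_t$. By Lemma 1, any strategy yields either zero or at most $D(\theta)$, where $\theta\in[0,\theta^c]$ is the precision produced. By (1), $D$ is monotone and $D(0)=0$. Therefore every strategy, and so every mixture of strategies, has expected utility

$$\overline U\le\max\{0,\,D(\theta^c)\}. \tag{3}$$

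The truthful strategy attains this bound. If $c_t<c_s$, the agent is pre-selected and earns $D(\theta^c)>0$ by Lemma 1. Otherwise $D\le0$ and it earns zero, because it is either discarded or pre-selected with $D\equiv0$. This proves the first two claims.

Finally, when $c_t<c_s$ the function $D$ is strictly increasing. Equality in (3) then forces $\theta=\theta^c$, and Lemma 1 forces $q=\theta^c$ and a truthful report. □

## 6 EVALUATION OF THE PRE-SELECTION METHODS

We now compare groupings when all agents are truthful. Throughout this section, the maximum precisions are independent and identically distributed (i.i.d.) with finite mean, and are independent of the costs. In [5] they are uniform.

Let $X_1,\dots,X_M$ be the maximum precisions of the pre-selected agents, listed in the centre's random order. The identities and order of these agents are determined by the costs and the centre's random choices. Hence the $X_j$ are i.i.d. with the original distribution, and are independent of the prices.

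**Theorem 2** (Theorem 4 of [5]) *The probability $P_M$ of reaching $\theta_0$ depends on the grouping only through $M$, and $P_{M+1}\ge P_M$. For maximum precisions drawn from $\mathcal U(0,1)$, the inequality is strict whenever $M+1>\theta_0$.*

*Proof.* We have $P_M=\Pr(X_1+\dots+X_M\ge\theta_0)$, and an extra term can only increase the sum. In the uniform case with $M+1>\theta_0$, there is a positive probability that all $M+1$ terms lie strictly between $\theta_0/(M+1)$ and $\theta_0/M$. Then $M+1$ terms suffice and $M$ do not. □

**Theorem 3** (Theorem 5 of [5]) *Suppose that $c_i(\theta)=c_i\theta$, with the slopes $c_i$ drawn independently from $\mathcal U(a,b)$, where $0\le a<b$. Among all groupings that pre-select $M$ agents, the single group with $n=N$ and $m=M$ minimises the expected total payment. Consequently, for each attainable probability of reaching $\theta_0$, the least expected payment is achieved by a single group.*

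*Proof.* Let $W$ be the set of pre-selected agents, and let $p_j$ be the slope of the price of the $j$th of them. The centre buys from this agent the precision $Q_j$, which equals $X_j$ if $X_1+\dots+X_{j-1}<\theta_0$ and is zero otherwise. By Lemma 1 and independence, it expects to pay $\mathbb E[p_j]\,\mathbb E[Q_j]$ for it. Since the order is uniformly random, $\mathbb E[p_j]$ is the same for every $j$. The expected total payment is therefore

$$K_M\,\mathbb E\Big[\sum_{j=1}^M p_j\Big],\qquad\text{where } K_M=\frac1M\sum_{j=1}^M\mathbb E[Q_j], \tag{4}$$

and $K_M>0$ depends on the grouping only through $M$.

Now condition on who wins in a group and on that group's price $p$. All that this reveals about a winner's slope is that it is below $p$. The slope is thus uniform on $(a,p)$, with mean $(a+p)/2$. Summing over all the winners and taking expectations gives

$$\mathbb E\Big[\sum_{j=1}^M p_j\Big]=2\,\mathbb E\Big[\sum_{i\in W}c_i\Big]-Ma. \tag{5}$$

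For every realisation of the costs, the sum $\sum_{i\in W}c_i$ is smallest when $W$ consists of the $M$ cheapest agents. This is precisely the set that the single group selects, which proves the first claim. By Theorem 2, replacing any grouping by the single group with the same $M$ preserves the probability of reaching $\theta_0$, which proves the second. □

Uniformity was used only in equation 5. Suppose instead that the slopes have a common distribution $F$ with a positive continuous density $f$ on $[a,b]$, and let $\varphi(c)=c+F(c)/f(c)$ be the virtual cost [11]. Since $\varphi f$ is the derivative of $cF(c)$, we have $\mathbb E[\varphi(c)\mid c<p]=p$. The right side of equation 5 becomes $\mathbb E[\sum_{i\in W}\varphi(c_i)]$, so Theorem 3 holds whenever $\varphi$ is non-decreasing.

Some condition on the distribution is needed. Take $N=4$ and $M=2$, and let each slope be 1 with probability $1/4$ and 2 otherwise. A single group obtains the low price with probability $13/256$, whereas each of two pairs obtains it with probability $16/256$. By equation 4, the two pairs are cheaper.

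## 7 CONCLUSIONS

We have reproved the theorems of [5] from two observations. First, with convex costs and a concave expected score, the scaled score lies below the auction price and touches it at the declared precision. The agent is therefore in effect selling precision at a price set by others, and non-crossing marginal costs make truthfulness optimal. Second, with i.i.d. uniform linear costs and a fixed $M$, the expected payment increases with the expected total cost of the pre-selected agents. The best grouping is therefore the one that always finds the cheapest agents.

Both arguments take the outcome $x_0$ to be observable. They also compare only members of this family of mechanisms, and do not address whether a different mechanism could obtain the same precision for less.
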